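# A SHARP BOUND ON THE TOTAL INTERVAL QUANTILE DEPENDENCE ON INDEPENDENT COVARIATES

Claude

*Autonomous unpublished manuscript*

In this article we ask how much interval quantile dependence one response can have, in total, on many mutually independent covariates. All marginal distributions are continuous, and the index of Zhu, Zhang and Xu is integrated uniformly over the quantile levels of each covariate. We prove that, at every quantile level of the response and for any number of covariates, the indices add up to at most the value for a single perfectly monotone relationship. We also determine all cases of equality. Averaged over all levels, the bound is $\pi^2/3-3$. The weight in the index is critical: the inequality fails at extreme levels if the covariate interval is trimmed at both ends, or if the singularity of the weight is weakened by any positive power. The result implies Onofri's inequality for zonal functions on the sphere. For feature screening, we bound the total marginal utility, also when the covariates have a Gaussian copula.

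*MSC 2020 subject classifications:* Primary 62H20, 60E15; secondary 26D10.

*Keywords and phrases:* feature screening, level-one inequality, Onofri inequality, quantile dependence, rearrangement.

## 1. Introduction

Suppose $Y$ and $X$ are random variables with continuous distribution functions and with quantile functions $Q_Y$ and $Q_X$. Given probability measures $\mu_1,\mu_2$ on sets $\mathcal I_1,\mathcal I_2\subseteq(0,1)$, Zhu, Zhang and Xu [15] measure interval quantile dependence by

$$
q(Y,X;\mathcal I_1,\mathcal I_2)\overset{\rm def}{=}\int_{\mathcal I_1}\int_{\mathcal I_2}
\frac{\operatorname{cov}^2\{I(Y\le Q_Y(\tau)),\,I(X\le Q_X(v))\}}{\tau(1-\tau)v(1-v)}\,d\mu_2(v)\,d\mu_1(\tau).
$$

The interval $(0,1)$ carries Lebesgue measure unless stated otherwise. The case $\mathcal I_1=\mathcal I_2=(0,1)$ is the modified Blum–Kiefer–Rosenblatt correlation of [14]. Write $q_\tau(Y,X)=q(Y,X;\{\tau\},(0,1))$. For a perfectly monotone relationship this equals

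$$
m(\tau)\overset{\rm def}{=}q_\tau(X,X)=-\frac{1-\tau}{\tau}\log(1-\tau)-\frac{\tau}{1-\tau}\log\tau-1 .
$$

In [15] the index is used to rank covariates $X_1,\dots,X_p$. If the covariates are independent, their squared Pearson correlations with $Y$ add up to at most one, so each can be read as a share of a fixed total. We ask whether the ratios $q_\tau(Y,X_k)/m(\tau)$ can be read in the same way, that is, whether

$$
\sum_{k=1}^p q_\tau(Y,X_k)\le m(\tau) \tag{1.1}
$$

for every response $Y$ and all mutually independent covariates.

There is reason to doubt this. If $Y$ is the maximum of $p$ independent uniform covariates, a low value of $Y$ forces every covariate to be low. With a trimmed interval such as $\mathcal I_2=(0.05,0.95)$, each covariate then receives the full monotone value as $\tau\to0$, and the ratios add up to $p$.

We prove that for $\mathcal I_2=(0,1)$, inequality (1.1) nevertheless holds for all $\tau$ and $p$. Equality requires $\{Y\le Q_Y(\tau)\}$ to be a lower or upper tail of one covariate. Every division of the total among the covariates is attained in the limit $\tau\to0$.

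Known results give two weaker bounds. Bessel's inequality and the eigenvalue expansion of Anderson and Darling [1] bound the sum in (1.1) by $1/2$. The bound $\tau\log(1/\tau)/(1-\tau)$ follows from the entropy proof of Chang's lemma [9], combined with Onofri's inequality [10] or its dual, the logarithmic Hardy–Littlewood–Sobolev inequality [3, 6]. Both exceed $m(\tau)$ at every level. For a single pair of variables, the corresponding maximization has been studied for other indices; see, for example, [2].

The closest work we know concerns the level-one Fourier weight of subsets of the discrete cube, where the covariates are random signs. There the optimal set depends on its measure. Subcubes are optimal at measures $1/2$ and $1/4$, whereas Yu [13] shows that at small measures the supremum is approached only as $p\to\infty$. In our problem one covariate is optimal at every level. Our induction on $p$ follows the scheme of Bobkov [5] and [13]. The new ingredient is the one-dimensional inequality that closes the induction.

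Section 2 presents the main results, Section 3 applies them to feature screening, and Section 4 lists some open questions. The proofs are in the Appendices.

## 2. Total Interval Quantile Dependence

### 2.1. Some notations

Throughout, $Y,X_1,\dots,X_p$ have continuous distribution functions $F_Y,F_1,\dots,F_p$, and $Z_k=F_k(X_k)$. No joint density is required. Integrals without limits are over $[0,1]$. For a measurable $g:[0,1]\to[0,1]$ with mean $\tau=\int g$, define

$$
D_g(v)=\int_0^v\{g(x)-\tau\}\,dx,\qquad N(g)=\int\frac{D_g^2(v)}{v(1-v)}\,dv .
$$

Note that $|D_g(v)|\le v(1-v)$. The value of $N$ at the indicator of $[0,\tau]$ is

$$
J(\tau)=-(1-\tau)^2\log(1-\tau)-\tau^2\log\tau-\tau(1-\tau)=\tau(1-\tau)m(\tau),
$$

with $J(0)=J(1)=0$. We further define

$$
U=J^{1/2},\qquad \Lambda(x)=J(x)/x^2,\qquad B(g)=\int U\{g(v)\}\,dv,\qquad \theta=2^{-1/2}.
$$

The energy of a Lipschitz function $h$ on $[0,1]$ is $\mathcal E(h)=\int v(1-v)h'(v)^2dv$. Let $h_g$ be the function with mean zero and derivative $-D_g(v)/\{v(1-v)\}$. It is Lipschitz, and integration by parts gives

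$$
N(g)=\mathcal E(h_g)=\int(g-\tau)h_g . \tag{2.1}
$$

### 2.2. The rationale

Fix $\tau\in(0,1)$ and put $g_k(v)=\operatorname{pr}\{Y\le Q_Y(\tau)\mid Z_k=v\}$. Each $g_k$ has mean $\tau$, and

$$
q_\tau(Y,X_k)=N(g_k)/\{\tau(1-\tau)\}. \tag{2.2}
$$

Thus (1.1) says that $\sum_kN(g_k)\le J(\tau)$. The case of one covariate follows from Talenti's symmetrization argument [12].

**Proposition 1.** *Let $g:[0,1]\to[0,1]$ have mean $\tau\in(0,1)$ and nonincreasing rearrangement $g^*$. Then $N(g)\le N(g^*)\le J(\tau)$. Moreover, $N(g)=J(\tau)$ if and only if $g$ is almost everywhere the indicator of $[0,\tau]$ or of $[1-\tau,1]$.*

For several independent covariates, we condition on $X_j$ and apply the induction hypothesis to the others. This gives $\sum_{k\ne j}N(g_k)\le B^2(g_j)$, so it suffices to show that $N(g_j)+B^2(g_j)\le J(\tau)$. If we choose $j$ to have the smallest positive $N(g_j)$, this is needed only when $B^2(g_j)\ge J(\tau)/2$. The next proposition covers that range.

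**Proposition 2.** *If $g:[0,1]\to[0,1]$ has mean $\tau$ and is not almost everywhere constant, then*

$$
N(g)<\{U(\tau)-B(g)\}\,\big[U(\tau)+\max\{B(g),\theta U(\tau)\}\big]. \tag{2.3}
$$

*In particular, $N(g)+B^2(g)<J(\tau)$ whenever $B^2(g)\ge J(\tau)/2$.*

To prove (2.3), we restrict a monotone $g$ to the subinterval on which the inequality is most violated. We then show that shortening this subinterval at one end makes the violation larger.

### 2.3. Main results

**Theorem 1.** *Assume that $X_1,\dots,X_p$ are mutually independent.*

1. *Inequality (1.1) holds for every $\tau\in(0,1)$. Equality holds if and only if, for some $k$, the event $\{Y\le Q_Y(\tau)\}$ coincides almost surely with $\{Z_k\le\tau\}$ or with $\{Z_k>1-\tau\}$.*

2. *For every probability measure $\mu_1$ on $\mathcal I_1\subseteq(0,1)$,*
$$
\sum_{k=1}^pq(Y,X_k;\mathcal I_1,(0,1))\le M\overset{\rm def}{=}\int_{\mathcal I_1}m(\tau)\,d\mu_1(\tau).
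$$
*For Lebesgue measure on $(0,1)$ we have $M=\pi^2/3-3$. In that case equality holds if and only if, for some $k$, either $F_Y(Y)=Z_k$ almost surely or $F_Y(Y)=1-Z_k$ almost surely.*

Theorem 2 shows that the whole simplex of shares is needed, and that the weight cannot be weakened by a power.

**Theorem 2.** *Assume that $X_1,\dots,X_p$ are mutually independent.*

1. *Let $\rho_1,\dots,\rho_p\ge0$ satisfy $\sum_k\rho_k\le1$. There is a response $Y$, depending on the covariates and on independent noise, such that $q_\tau(Y,X_k)/m(\tau)\to\rho_k$ for every $k$ as $\tau\to0$.*

2. *Let $\mu_2$ satisfy $\int_{\mathcal I_2}v^{-1}d\mu_2(v)<\infty$, and let $Y=\max_kZ_k$. Then, for every $k$,*
$$
q(Y,X_k;\{\tau\},\mathcal I_2)\big/q(X_k,X_k;\{\tau\},\mathcal I_2)\to1\quad\text{as }\tau\to0 .
$$
*Hence, if $p\ge2$, the analogue of (1.1) for $\mu_2$ fails for all small $\tau$.*

The second part covers every $\mathcal I_2$ bounded away from zero. It also covers $d\mu_2\propto\{v(1-v)\}^\epsilon dv$ for every $\epsilon>0$. The choice $\epsilon=1$ is the unweighted integration of Blum, Kiefer and Rosenblatt [4].

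Theorem 1 has a dual form, which bounds the expected shortfall of a sum.

**Corollary 1.** *Let $Z_1,\dots,Z_p$ be independent and uniform on $[0,1]$, and let $h_1,\dots,h_p$ be Lipschitz functions with mean zero. For every event $A$ of probability $\tau\in(0,1)$,*

$$
E\Big\{\sum_kh_k(Z_k)\,\Big|\,A\Big\}\le\Big\{\Lambda(\tau)\sum_k\mathcal E(h_k)\Big\}^{1/2}. \tag{2.4}
$$

*For every $\tau$, equality is attained with a single nonzero summand.*

The energy $\mathcal E$ is the Dirichlet energy of a zonal function on the two-dimensional sphere. For such functions, Onofri's inequality [10] reads

$$
\int e^{h}\le\exp\{\mathcal E(h)/4\}\qquad\text{whenever }\int h=0. \tag{2.5}
$$

It yields (2.4) with $\log(1/\tau)$ in place of $\Lambda(\tau)$. By Lemma 1 below, $\Lambda(\tau)<\log(1/\tau)$, and the difference tends to $1/2$ as $\tau\to0$.

Conversely, (2.4) gives $\operatorname{pr}\{\sum_{k\le p}h(Z_k)\ge px\}\le\exp\{-px^2/\mathcal E(h)\}$ for $x>0$. Cramér's theorem and Legendre duality then give (2.5) with its sharp constant. Our proof of Theorem 1 does not use (2.5).

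Table 1 compares (1.1) with the bounds described in Section 1.

**Table 1.** *Upper bounds for $\sum_kq_\tau(Y,X_k)$ with independent covariates.*

| $\tau$ | 0.50 | 0.25 | 0.10 | 0.01 |
|---|---|---|---|---|
| Bessel's inequality | 0.500 | 0.500 | 0.500 | 0.5000 |
| Onofri's inequality | 0.693 | 0.462 | 0.256 | 0.0465 |
| Theorem 1 (attained) | 0.386 | 0.325 | 0.204 | 0.0415 |

## 3. Application to Feature Screening

Write $q_k=q(Y,X_k;\mathcal I_1,(0,1))$, and let $\hat q_k$ be any estimate of it. A screening rule retains the set $\hat{\mathcal A}=\{k:\hat q_k\ge\delta\}$ for some $\delta>0$. The theory in [15] concerns whether this set contains the important covariates. Its size can be controlled through the sum of the marginal utilities, as Fan and Song [8] did for generalized linear models. The following bounds require no model for $Y$.

**Theorem 3.** *Assume one of the following conditions.*

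1. *The covariates can be partitioned into $K$ groups, each consisting of mutually independent variables.*
2. *The covariates have a Gaussian copula with correlation matrix $\Sigma$, and $K=1.8\,\lambda_{\max}(\Sigma)$.*

*Then $\sum_kq_k\le KM$. Consequently, $|\hat{\mathcal A}|\le2KM/\delta$ on the event $\max_k|\hat q_k-q_k|\le\delta/2$.*

If $p=K$ and all covariates equal $Y$, the sum is $KM$. The bound on the sum is therefore attained under the first condition. The same example shows that $1.8$ cannot be replaced by a number below one in the second.

## 4. Concluding Remarks

With independent covariates and $\mathcal I_2=(0,1)$, the normalized indices $q_k/M$ are shares of a fixed total, whichever quantile levels of the response are examined.

Dependent covariates with continuous conditional distribution functions can be replaced by their Rosenblatt transforms $F(X_k\mid X_1,\dots,X_{k-1})$, which are independent [11]. Theorem 1 then gives a counterpart of the bound on sequential sums of squares in linear regression.

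Two questions remain open. We do not know whether $1.8$ can be lowered to one in Theorem 3. Nor have we characterized all measures $\mu_2$ for which the analogue of (1.1) holds at every level.

## APPENDIX A: PROOF OF PROPOSITION 1

Since $0\le D_{g^*}(v)\le\min(\tau,v)-\tau v$, we have $N(g^*)\le J(\tau)$. For the first inequality we may assume $N(g)>0$. Write $h=h_g$. For $t\in(\min h,\max h)$, let $\nu(t)$ be the measure of $\{h>t\}$, and let $\Delta(t)=\int_{\{h>t\}}(g-\tau)$. Then $\Delta(t)\le D_{g^*}\{\nu(t)\}$. By (2.1), $N(g)$ is the integral of $\Delta(t)$ over this range of $t$.

By Sard's theorem, almost every such $t$ is a regular value of $h$ on $(0,1)$ and differs from $h(0)$ and $h(1)$. Its level set then consists of finitely many points $v_1,\dots,v_n\in(0,1)$, with $n\ge1$. Because $h'$ and $D_g$ have opposite signs,

$$
\Delta(t)=\sum_i|D_g(v_i)|>0,\qquad-\nu'(t)=\sum_i\frac{v_i(1-v_i)}{|D_g(v_i)|}.
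$$

It follows that

$$
-\nu'(t)\Delta(t)\ge\Big[\sum_i\{v_i(1-v_i)\}^{1/2}\Big]^2\ge\nu(t)\{1-\nu(t)\}.
$$

The first step is the Cauchy–Schwarz inequality. The second is the triangle inequality for standard deviations, since $I(h>t)$ is a constant plus a signed sum of the indicators of $[0,v_i]$. The second step is strict if $n\ge2$. Therefore

$$
\Delta\le-\nu'\,D_{g^*}^2(\nu)/\{\nu(1-\nu)\}
$$

almost everywhere. Since $\nu$ is monotone, integration gives $N(g)\le N(g^*)$.

If $N(g)=J(\tau)$, then $n=1$ for almost every $t$. Hence $h$ is monotone and $D_g$ has constant sign. After replacing $g(v)$ by $g(1-v)$ if necessary, we have $0\le D_g(v)\le\min(\tau,v)-\tau v$. Equality of the integrals forces $g$ to be the indicator of $[0,\tau]$. The converse follows from the definition of $J$ and symmetry. □

## APPENDIX B: PROOF OF PROPOSITION 2

Let $c=1+\theta$ and $s=-UU''$. Denote the tangent to $U$ at $\tau$ by $T_\tau(x)=U(\tau)+U'(\tau)(x-\tau)$. With $r_j=2/\{j(j+1)(j+2)\}$, put

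$$
r(x)=\sum_{j\ge1}r_jx^j,\qquad\eta(x)=\sum_{j\ge1}jr_jx^j,\qquad\omega(x)=\sum_{j\ge1}\frac{x^j}{j+2}.
$$

**Lemma 1.**

(i) *We have $s\ge1/2$ on $(0,1)$, and $s$ is nondecreasing on $(0,1/2]$. The function $U$ is strictly concave and symmetric about $1/2$.*

(ii) *We have*
$$
\Lambda(x)=\log(1/x)-1/2+r(x)=\int_x^1\{1-\eta(u)\}\,du/u .
$$
*If $0<x\le0.1$, then $r(x)<0.035$, $\eta(x)<0.04$, $\omega(x)<0.361x$ and $\Lambda(x)>1.83$.*

(iii) *If $0.1\le\tau\le1/2$ and $0<x\le\tau$, then $U(x)<c\,s(x)T_\tau(x)$.*

*Proof.* (i) Put $a=-\log(1-x)-x$ and $b=-\log x-(1-x)$. Then

$$
J=(1-x)^2a+x^2b,\qquad J'=2\{xb-(1-x)a\},\qquad J''=2(a+b-1).
$$

Hence $J'^2/4=(a+b)J-ab$, and

$$
s=\frac{J'^2}{4J}-\frac{J''}2=1-\frac{ab}J=1-\frac1{H(x)+H(1-x)}, \tag{B.1}
$$

where $H(x)=x^2/a=\{\int w(1-xw)^{-1}dw\}^{-1}$.

By the Cauchy–Schwarz inequality, $H(x)$ is the minimum of $\int(1-xw)\varphi^2(w)w^{-1}dw$ over all $\varphi$ with $\int\varphi=1$. As a minimum of affine functions, $H$ is concave. Thus $H(x)+H(1-x)$ is concave and symmetric, and it tends to $2$ at both endpoints. This proves the assertions about $s$, and hence the strict concavity of $U$. Symmetry is clear from the formula for $J$.

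(ii) The first identity follows by expanding $\log(1-x)$. The second follows by differentiation, since $\Lambda(1)=0$. The functions $r$, $\eta$ and $\omega(x)/x$ increase, and $\Lambda$ decreases because $\eta\le\eta(1)=1$. Their values at $x=0.1$ are $0.0342$, $0.0351$, $0.3605$ and $1.8368$, to four decimals.

(iii) Direct evaluation gives $U(0.1)>0.1355$ and $0<U'(0.1)<1$. Hence $T_{0.1}(x)>x+0.0355$ for $x\le0.1$. From the formula for $J$ and from (B.1) we obtain these bounds.

| $x$ | $0.03$ | $0.06$ | $0.08$ |
|---|---|---|---|
| upper bound for $U(x)$ | 0.05211 | 0.09166 | 0.11463 |
| upper bound for $U(x)/T_{0.1}(x)$ | 0.796 | 0.960 | 0.9925 |
| lower bound for $s(x)$ | 0.5709 | 0.5818 | 0.5867 |
| lower bound for $c\,s(x)$ | 0.974 | 0.9931 | 1.0015 |

For $x\ge0.08$, the claim follows from $U(x)\le T_\tau(x)$ and $c\,s(x)>1$.

For $x\le0.08$, concavity shows that $T_\tau(x)\ge T_{0.1}(x)$ and that $U/T_{0.1}$ is increasing. On each of $(0,0.03]$, $[0.03,0.06]$ and $[0.06,0.08]$, it therefore suffices to compare this ratio at the right endpoint with $c\,s$ at the left endpoint. The three comparisons are $0.796<c/2$, $0.960<0.974$ and $0.9925<0.9931$. □

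For $g$ with mean $\tau$, define

$$
\Gamma_1(g)=J(\tau)-B^2(g)-N(g),\qquad\Gamma_2(g)=c\,U(\tau)\{U(\tau)-B(g)\}-N(g),
$$

and $\Gamma=\max(\Gamma_1,\Gamma_2)$. Jensen's inequality gives $B(g)\le U(\tau)$, and

$$
\Gamma_1(g)-\Gamma_2(g)=\{U(\tau)-B(g)\}\{B(g)-\theta U(\tau)\}. \tag{B.2}
$$

Thus (2.3) states that $\Gamma(g)>0$. Write $g_t(v)=g(tv)$.

**Lemma 2.** *Let $g:[0,1]\to[0,1]$ be nonincreasing and not almost everywhere constant, with mean $\tau\le1/2$. The following hold for all $t<1$ sufficiently close to one.*

(a) *If $\tau\ge0.1$ and $\Gamma_2(g)\le0$, then $\Gamma_2(g_t)<\Gamma_2(g)$.*

(b) *If $\tau\le0.1$ and $\Gamma(g)\le0$, then $\Gamma(g_t)<\Gamma(g)$.*

*Proof.* Put $\gamma=g(1-)<\tau$, $d=\tau-\gamma$, $T=T_\tau(\gamma)$ and $B=B(g)$. When no argument is shown, $U$, $\Lambda$, $\eta$ and $\omega$ are evaluated at $\tau$. Let $\partial$ denote the left derivative at $t=1$.

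*Step 1: a differential inequality.* With $G(v)=\int_0^vg$, a change of variables gives

$$
t^2N(g_t)=\int_0^t\frac{G^2(v)}v\,dv+\int_0^t\frac{\{G(t)-G(v)\}^2}{t-v}\,dv-G^2(t).
$$

The second integrand is uniformly Lipschitz in $t$ and vanishes at $t=v$, so we may differentiate under the integral sign. Let $w(v)=D_g(v)/(1-v)$. The mean of $g$ on $[v,1]$ is $\tau-w(v)$. Therefore

$$
\partial\{t^2N(g_t)\}=\tau^2+\int\{2\gamma(\tau-w)-(\tau-w)^2\}-2\tau\gamma=\int(2dw-w^2).
$$

Also $N(g)=\int(1-v)w^2(v)\,dv/v$. Completing the square at each $v$ shows that, for every $\mu\in[0,1]$,

$$
\partial\{t^2N(g_t)\}\le\mu N(g)+d^2\Theta(\mu),\qquad\Theta(\mu)\overset{\rm def}{=}\int\frac{v\,dv}{v+\mu(1-v)} .
$$

For $0<\mu<1$, direct calculation gives

$$
\begin{aligned}
(1-\mu)^2\Theta(\mu)&=1-\mu+\mu\log\mu,\\
-(1-\mu)^2\Theta'(\mu)&=\frac{1+\mu}{1-\mu}\log\frac1\mu-2\ \ge\ \log\frac1\mu-2 .
\end{aligned}\tag{B.3}
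$$

Furthermore, $\partial\{tU(\int g_t)\}=T$ and $\partial\{tB(g_t)\}=U(\gamma)$. Combining these facts yields

$$
\partial\,\Gamma_i(g_t)\ge R_i+(\mu-2)\Gamma_i(g),\qquad i=1,2,
$$

where

$$
\begin{aligned}
R_1&=2UT-2B\,U(\gamma)-\mu(U^2-B^2)-d^2\Theta(\mu),\\
R_2&=c\big[U\{T-U(\gamma)\}+(T-\mu U)(U-B)\big]-d^2\Theta(\mu).
\end{aligned}
$$

If $\Gamma_i(g)\le0$ and $R_i>0$ for some $\mu\in[0,1]$, it follows that $\partial\,\Gamma_i(g_t)>0$.

*Step 2: proof of (a).* Take $\mu=T/U$, which lies in $(0,1]$. The substitution $x=\gamma+vd$ gives

$$
d^2\Theta(\mu)=U\int_\gamma^\tau\frac{x-\gamma}{T_\tau(x)}\,dx .
$$

By Taylor's formula and Lemma 1(iii),

$$
R_2=U\int_\gamma^\tau(x-\gamma)\Big\{\frac{c\,s(x)}{U(x)}-\frac1{T_\tau(x)}\Big\}\,dx>0 .
$$

This proves (a).

For the rest of the proof, assume $\tau\le0.1$. Put $y=\gamma/\tau\in[0,1)$ and $\ell=\log(1/y)$. At $y=0$, terms containing the factor $y$ are read as zero. Lemma 1(ii) gives

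$$
UT/\tau^2=\Lambda y+(1-y)(1-\eta)/2,\qquad\Lambda+0.96\,\ell\le\Lambda(\gamma)\le\Lambda+\ell. \tag{B.4}
$$

*Step 3: $R_2>0$ when $B\le\theta U$.* Take $\mu=y$. By (B.4),

$$
U\,U(\gamma)/\tau^2=y\{\Lambda\,\Lambda(\gamma)\}^{1/2}\le y(\Lambda+\ell/2),\qquad
U(T-yU)/\tau^2=(1-y)(1-\eta)/2 .
$$

Since $U-B\ge(1-\theta)U$, the first identity in (B.3) yields

$$
R_2/\tau^2\ge(1-y)\{c(2-\theta)(1-\eta)/2-1\}+(1-c/2)\,y\ell .
$$

This is positive, because $c<2$, $c(2-\theta)>2.2$ and $\eta<0.04$.

*Step 4: $R_1>0$ when $B\ge\theta U$.* Put $\kappa=B/\tau$ and $L=\Lambda-\kappa^2\in[0,\Lambda/2]$. We have

$$
2B\,U(\gamma)/\tau^2=y\big[\kappa^2+\Lambda(\gamma)-\{\Lambda^{1/2}(\gamma)-\kappa\}^2\big],\qquad
\Lambda(\gamma)=\Lambda+\ell-r(\tau)+r(\gamma).
$$

Together with (B.3) and (B.4), these give the identity

$$
R_1/\tau^2=y\{\Lambda^{1/2}(\gamma)-\kappa\}^2+(1-y)^2\{\Theta(y)-\Theta(\mu)\}-(\mu-y)L-R_0, \tag{B.5}
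$$

where

$$
R_0=(1-y)\eta-y\{r(\tau)-r(\gamma)\}=(1-y)\sum_{j\ge1}r_j\tau^j\sum_{i=1}^j(1-y^i)\le(1-y)^2\omega .
$$

Define

$$
\psi(u)=(\Lambda+0.96u)^{1/2}-\kappa,\qquad x_0=\psi(L+2),\qquad\mu_0=e^{-L-2},
$$

and take $\mu=\max(y,\mu_0)$. The function $\psi$ is nonnegative, increasing and concave on $[0,\infty)$. By (B.4), the first term of (B.5) is at least $y\psi^2(\ell)$. We claim that

$$
R_1/\tau^2\ge(1-y)^2\{\mu_0(1-e^{-x_0^2})-\omega\}. \tag{B.6}
$$

Suppose first that $y\ge\mu_0$, so that $\mu=y$ and $\ell\le L+2$. The quantity

$$
\frac{y\psi^2(\ell)}{(1-y)^2}=\Big\{\frac{\psi(\ell)}{\ell}\cdot\frac{\ell}{2\sinh(\ell/2)}\Big\}^2
$$

decreases in $\ell$. It is therefore at least $\mu_0x_0^2/(1-\mu_0)^2\ge\mu_0(1-e^{-x_0^2})$, which gives (B.6).

Suppose next that $y<\mu_0$, so that $\mu=\mu_0$ and $\psi(\ell)\ge x_0$. Since $\Theta'<0$, the second line of (B.3) gives

$$
(1-y)^2\{\Theta(y)-\Theta(\mu_0)\}-(\mu_0-y)L\ge\int_y^{\mu_0}\log(\mu_0/x)\,dx .
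$$

The first three terms of (B.5) thus add up to at least $yx_0^2+\mu_0-y-y\log(\mu_0/y)$. The minimum of this expression over $y$ is $\mu_0(1-e^{-x_0^2})$, which again gives (B.6).

It remains to show that the right side of (B.6) is positive. By Lemma 1(ii), $\omega<0.361\,e^{-\Lambda-0.465}$. Since $0.361\,e^{1.535}<1.7$, it suffices to prove

$$
e^{\Lambda-L}(1-e^{-x_0^2})>1.7\qquad\text{for }\Lambda\ge1.83,\quad 0\le L\le\Lambda/2. \tag{B.7}
$$

By concavity of the square root,

$$
x_0\ge x_1\overset{\rm def}{=}\{\Lambda+0.96(L+2)\}^{1/2}-\Lambda^{1/2}+L/(2\Lambda^{1/2})>0 .
$$

The function $x_1$ is concave in $L$. The function $\log(1-e^{-x^2})$ is increasing and concave for $x>0$, because its derivative $2x/(e^{x^2}-1)$ is positive and decreasing. Hence $P=e^{\Lambda-L}(1-e^{-x_1^2})$ is log-concave in $L$, and we need only check the two endpoints.

* At $L=0$, we have $x_1=(\Lambda+1.92)^{1/2}-\Lambda^{1/2}$. Using $2x/(e^{x^2}-1)\le2/x$, we find $d\log P/d\Lambda\ge1-\{\Lambda(\Lambda+1.92)\}^{-1/2}>0$. At $\Lambda=1.83$, we have $x_1^2>0.34$ and $P>1.79$.
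* At $L=\Lambda/2$, we have $x_1=(1.48\Lambda+1.92)^{1/2}-0.75\Lambda^{1/2}$. This increases for $\Lambda\ge1$, and so does $P$. At $\Lambda=1.83$, we have $x_1^2>1.29$ and $P>1.80$.

This proves (B.7), and hence $R_1>0$.

By (B.2) and Steps 3 and 4, each $\Gamma_i$ that attains the maximum $\Gamma(g)\le0$ has a positive left derivative. Both $\Gamma_i(g_t)$ are continuous in $t$, so (b) follows. □

*Proof of Proposition 2.* Rearrangement preserves $\tau$ and $B(g)$. By Proposition 1, we may therefore assume that $g$ is nonincreasing.

The functionals $\Gamma_1$ and $\Gamma_2$ vanish on constants and are continuous under $L^1$ convergence. They are also invariant under the reflection $g(v)\mapsto1-g(1-v)$, which preserves monotonicity and replaces $\tau$ by $1-\tau$.

Assume first that $g$ is continuous. For $0\le\alpha\le\beta\le1$, put $g_{\alpha,\beta}(v)=g\{\alpha+(\beta-\alpha)v\}$.

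We begin by showing that $\Gamma_2(g)\ge0$ if $\tau\in[0.1,0.9]$. Minimize $\Gamma_2(g_{\alpha,\beta})$ over the compact set of pairs for which $g_{\alpha,\beta}$ has mean in $[0.1,0.9]$. Suppose the minimum is negative. The minimizing function is then nonconstant, and after reflection its mean is at most $1/2$. Decreasing $\beta$ slightly raises the mean slightly, so the pair remains in the set. By Lemma 2(a), this lowers $\Gamma_2$, a contradiction.

Next we show that $\Gamma(g)\ge0$ for every $\tau$. Minimize $\Gamma(g_{\alpha,\beta})$ over all pairs, and suppose the minimum is negative. The minimizing function is nonconstant, and its mean lies outside $[0.1,0.9]$ because $\Gamma\ge\Gamma_2$. After reflection its mean is below $0.1$, and Lemma 2(b) gives a contradiction.

Both conclusions extend to all nonincreasing $g$. Indeed, the Bernstein–Kantorovich polynomials of $g$ are nonincreasing, take values in $[0,1]$, have mean $\tau$, and converge to $g$ in $L^1$.

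Finally, suppose that $g$ is not almost everywhere constant and that $\Gamma(g)=0$. We may assume $\tau\le1/2$. If $\tau\ge0.1$, Lemma 2(a) produces a function $g_t$ with mean in $[0.1,0.9]$ and $\Gamma_2(g_t)<0$. If $\tau<0.1$, Lemma 2(b) produces one with $\Gamma(g_t)<0$. Both have been excluded, so $\Gamma(g)>0$. □

## APPENDIX C: PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.* For a measurable $f:[0,1]^p\to[0,1]$ with mean $\tau$, put

$$
g_k(v)=E\{f(Z_1,\dots,Z_p)\mid Z_k=v\},\qquad W(f)=\sum_kN(g_k).
$$

We prove by induction on $p$ that

$$
W(f)\le J(\tau),\quad\text{with strict inequality if at least two }N(g_k)\text{ are positive.} \tag{C.1}
$$

The cases $\tau=0$ and $\tau=1$ are trivial. If at most one $N(g_k)$ is positive, and in particular if $p=1$, Proposition 1 applies.

Otherwise, choose $j$ with the smallest positive $N(g_j)$, and put $R=\sum_{k\ne j}N(g_k)$. Then $R\ge N(g_j)$. Let $f_x$ be the function of $p-1$ variables obtained by fixing the $j$th argument of $f$ at $x$. Its mean is $g_j(x)$.

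By independence, the vector $(D_{g_k})_{k\ne j}$ is the integral over $x$ of the corresponding vectors for $f_x$. We apply Minkowski's inequality in the direct sum of $p-1$ copies of $L^2[dv/\{v(1-v)\}]$, followed by the induction hypothesis. This gives

$$
R^{1/2}\le\int W^{1/2}(f_x)\,dx\le\int U\{g_j(x)\}\,dx=B(g_j).
$$

If $B^2(g_j)<J(\tau)/2$, then $W(f)\le2R<J(\tau)$. If $B^2(g_j)\ge J(\tau)/2$, Proposition 2 gives $W(f)\le N(g_j)+B^2(g_j)<J(\tau)$. This proves (C.1).

Now take $f(Z_1,\dots,Z_p)=\operatorname{pr}(A_\tau\mid Z_1,\dots,Z_p)$, where $A_\tau=\{Y\le Q_Y(\tau)\}$. By (2.2), we obtain (1.1). By (C.1) and Proposition 1, equality requires some $g_k$ to be the indicator of $[0,\tau]$ or of $[1-\tau,1]$. This means that $A_\tau$ coincides almost surely with the corresponding tail of $Z_k$. Conversely, such an event gives $N(g_k)=J(\tau)$ and makes all other terms zero. The first part follows.

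The inequality in the second part follows by integration. Since $\int\tau\log(1/\tau)/(1-\tau)\,d\tau=\pi^2/6-1$, we have $\int m=\pi^2/3-3$.

Suppose equality holds for Lebesgue measure. Then, for almost every $\tau$, the event $A_\tau$ is a lower or upper tail of some $Z_{k(\tau)}$. These events are nested. Two nested events with probabilities in $(0,1)$ cannot be independent, nor can they be opposite tails of one variable. Hence $k(\tau)=k$ and the direction of the tail do not depend on $\tau$. Taking a countable dense set of levels gives $F_Y(Y)=Z_k$ or $F_Y(Y)=1-Z_k$ almost surely. The converse follows from the first part. □

*Proof of Theorem 2.* Let $Z_0$ be uniform and independent of the covariates, and let $\rho_0=1-\sum_{k\ge1}\rho_k$. Put

$$
Y=\max\{Z_k^{1/\rho_k}:0\le k\le p,\ \rho_k>0\}.
$$

Then $Y$ is uniform, and $g_k(v)=(\tau/\sigma_k)I(v\le\sigma_k)$ with $\sigma_k=\tau^{\rho_k}$. Hence

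$$
q_\tau(Y,X_k)/m(\tau)=\Lambda(\tau^{\rho_k})/\Lambda(\tau),
$$

which tends to $\rho_k$ by Lemma 1(ii).

For the second part, the covariance in the definition of the index equals $\tau\{\min(1,v/\sigma)-v\}$. Here $\sigma=\tau^{1/p}$ for the pair $(Y,X_k)$ and $\sigma=\tau$ for the pair $(X_k,X_k)$. By monotone convergence, both indices, after multiplication by $(1-\tau)/\tau$, tend to $\int_{\mathcal I_2}(1-v)v^{-1}d\mu_2(v)$. This limit is positive and finite. □

*Proof of Corollary 1.* Let $g_k(v)=\operatorname{pr}(A\mid Z_k=v)$. Integration by parts, the Cauchy–Schwarz inequality and (C.1) give

$$
E\Big\{I(A)\sum_kh_k(Z_k)\Big\}=-\sum_k\int h_k'D_{g_k}\le\Big\{J(\tau)\sum_k\mathcal E(h_k)\Big\}^{1/2}.
$$

Dividing by $\tau$ gives (2.4). By (2.1), equality holds for $A=\{Z_1\le\tau\}$, $h_1=h_{g_1}$ and $h_2=\dots=h_p=0$. □

*Proof of Theorem 3.* Under the first condition, apply Theorem 1 to each group.

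Under the second condition, write $\lambda=\lambda_{\max}(\Sigma)$. The variables $\Phi^{-1}(Z_k)$ are standard normal and jointly Gaussian, and $\lambda I_p-\Sigma$ is positive semidefinite. In this situation, Theorem 1(i) of [7] states that, for nonnegative measurable functions $\varphi_k$,

$$
E\prod_k\varphi_k(Z_k)\le\prod_k\{E\varphi_k^\lambda(Z_k)\}^{1/\lambda}.
$$

Fix $\tau\le1/2$ and take $g_k$ as in Section 2.2. Put $W=\sum_kN(g_k)$ and $S=\sum_kh_{g_k}(Z_k)$. By (2.1), $E(S\mid A_\tau)=W/\tau$. Jensen's inequality, the preceding display and (2.5) give

$$
\tau\exp(tW/\tau)\le Ee^{tS}\le\exp(\lambda t^2W/4).
$$

Choosing $t=2/(\lambda\tau)$ yields $W\le\lambda\tau^2\log(1/\tau)$.

By Lemma 1(ii), $\Lambda(\tau)/\log(1/\tau)$ is the average of the decreasing function $1-\eta$ over $[\tau,1]$ with respect to $du/u$. It therefore decreases in $\tau$, and

$$
\frac{W}{J(\tau)}\le\frac{\lambda\log2}{\Lambda(1/2)}=\frac{\lambda\log2}{2\log2-1}<1.8\lambda .
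$$

For $\tau>1/2$, apply the same argument to the complement of $A_\tau$. Using (2.2) and integrating with respect to $\mu_1$ gives $\sum_kq_k\le KM$.

Finally, on the stated event every retained covariate has $q_k\ge\delta/2$, which gives the bound on $|\hat{\mathcal A}|$. □
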